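# Linear Convergence of Non-Linear GRPO via Implicit Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear GRPO maximizes a KL-regularized concave reward over probability measures. Takakura et al. (2026) proved that it converges linearly, up to a bias term when the updates are inexact. Their proofs follow the standard analysis of mirror descent, which establishes a three-point inequality and then solves a recursion for the divergence between the optimum and the iterates. We give a proof that needs neither step. Each update defines an *implicit reward* that bounds the loss, and a geometric average of these rewards collapses pointwise to two log-ratios. Non-negativity of the KL divergence then gives the exact theorem, and Pinsker's inequality gives the inexact one, both with the original assumptions and constants.

## 1 Introduction

When a language model is trained with best-of-N sampling in mind, its reward becomes a non-linear functional of the policy. Takakura et al. (2026) introduced non-linear GRPO for such objectives. Their main theoretical result is linear convergence for concave, relatively smooth rewards, with exact updates (their Theorem 5.2) and with inexact updates (their Theorem 5.3).

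Their analysis uses tools built for general Bregman methods, where little is known about the solution of a proximal step. In non-linear GRPO, the regularizer and the proximal term are both KL divergences, so each step is a linear equation between log-densities. This suggests a question: *Can the convergence rate be read directly from that equation?*

We show that it can. The equation expresses the gradient used at step $t$ as a combination of $\log(\pi_t/\pi_{\mathrm{ref}})$ and $\log(\pi_t/\pi_{t-1})$. A geometric average of these functions is a combination of $\log(\pi_T/\pi_{\mathrm{ref}})$ and $\log(\pi_T/\pi_0)$, so the whole run has the form of a single step. Integrating against the optimal policy produces the convergence bound.

This paper contributes the following.

- We prove the exact theorem without a three-point inequality, a recursion between divergences, or convex conjugates.
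- We prove the inexact theorem from the same identity by completing one square. Sampling and optimization errors are handled as one function.
- As a by-product, we extend the inexact guarantee from a random iterate to the last iterate, with twice the bias.

### 1.1 Other Related Work

**Mirror Descent under Relative Smoothness.** The standard argument goes back to Chen and Teboulle (1993). Zhou et al. (2015) and Bauschke et al. (2017) used it to obtain $O(1/T)$ rates under relative smoothness. Lu et al. (2018, Theorem 3.1) proved the linear rate. In finite dimensions, their bound with smoothness $L+\beta$ and strong convexity $\beta$ is the exact theorem below, and theirs is the simplest earlier proof we know. Aubin-Frankowski et al. (2022) carried it over to measures, and Takakura et al. (2026) adapted that version. Recent analyses still use the three-point inequality (Feng and Lu, 2026; Frikha and Haouas, 2026). For last-iterate bounds in stochastic mirror descent, see Liu and Zhou (2024).

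**Averaged Gradients as Certificates.** Bounding the optimal value by an average of tangents is the idea behind dual averaging (Nesterov, 2009). Closest to our argument, Gutman and Peña (2020) derive sublinear rates for Bregman methods from averaged gradients and Fenchel conjugates. Scieur (2026) treats relatively strongly convex problems with a dual certificate, which is maintained inductively through the three-point identity. We borrow the averaging idea. In our setting the average is explicit, so no dual problem is needed.

**Log-ratios as Rewards.** The interpretation of a log-ratio of policies as an implicit reward comes from Rafailov et al. (2023). Vieillard et al. (2020) exploit the fact that KL-regularized updates average past value estimates. Telescoping log-ratios of iterates already appears in Arimoto (1972).

## 2 Problem Settings

Let $\mathcal P$ be the set of probability distributions, or policies, on a response space $\mathcal Y$. We write policies as densities and put $\langle f,\pi\rangle=\int f\,d\pi$. As in Takakura et al. (2026), the context is suppressed.

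**Objective.** Let $R:\mathcal P\to\mathbb R$ have a first-order variation $dR[\pi]:\mathcal Y\to\mathbb R$ at every $\pi$. This means that the derivative of $R[\pi+s(\pi'-\pi)]$ at $s=0$ is $\langle dR[\pi],\pi'-\pi\rangle$ for all $\pi'\in\mathcal P$. Given $\beta>0$ and a reference policy $\pi_{\mathrm{ref}}$, let $\pi_*$ minimize

$$
\mathcal L[\pi]=-R[\pi]+\beta\,\mathrm{KL}[\pi\mid\pi_{\mathrm{ref}}].
$$

**Exact Updates.** From an initial policy $\pi_0$, non-linear GRPO with step size $1/L$ computes, for $t=1,\dots,T$,

$$
\pi_t=\operatorname*{argmin}_{\pi\in\mathcal P}\Big\{-\langle dR[\pi_{t-1}],\pi\rangle+\beta\,\mathrm{KL}[\pi\mid\pi_{\mathrm{ref}}]+L\,\mathrm{KL}[\pi\mid\pi_{t-1}]\Big\}. \tag{1}
$$

**Inexact Updates.** The inexact algorithm evaluates $dR$ at an empirical distribution $\hat\pi_{t-1}$ and minimizes only approximately. Its sampling error and optimization residual are

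$$
e_{t-1}=dR[\hat\pi_{t-1}]-dR[\pi_{t-1}],\qquad
r_{t-1}=-dR[\hat\pi_{t-1}]+\beta\log\frac{\pi_t}{\pi_{\mathrm{ref}}}+L\log\frac{\pi_t}{\pi_{t-1}}.
$$

They are measured in the seminorm $\|f\|_{\mathrm{sp}}=(\sup f-\inf f)/2$. Subtracting the midpoint of the range of $f$ shows that $\langle f,\nu-\pi\rangle\le\|f\|_{\mathrm{sp}}\|\nu-\pi\|_1$.

**Standard Inequalities.** If $\mathrm{KL}[\pi\mid\mu]<\infty$, non-negativity of the KL divergence gives

$$
\Big\langle\log\frac{\nu}{\mu},\pi\Big\rangle=\mathrm{KL}[\pi\mid\mu]-\mathrm{KL}[\pi\mid\nu]\le\mathrm{KL}[\pi\mid\mu]. \tag{2}
$$

For inexact updates we also use Pinsker's inequality, $\mathrm{KL}[\pi\mid\nu]\ge\frac12\|\pi-\nu\|_1^2$ (Tsybakov, 2009, Lemma 2.5). It lets us subtract $\frac12\|\pi-\nu\|_1^2$ from the right-hand side of (2).

We assume $\mathrm{KL}[\pi_*\mid\pi_0]<\infty$, since otherwise the bounds below are trivial. Appendix A checks that all integrals we use are then finite.

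## 3 Proposed Approach: Averaging Implicit Rewards

Put $h_t=\log(\pi_t/\pi_{\mathrm{ref}})$. We define the *implicit reward* of step $t$ as

$$
g_t=\beta\log\frac{\pi_t}{\pi_{\mathrm{ref}}}+L\log\frac{\pi_t}{\pi_{t-1}}=(L+\beta)h_t-Lh_{t-1}, \tag{3}
$$

and write $\xi_t=g_t-dR[\pi_{t-1}]$ for its deviation from the true gradient.

For inexact updates, $\xi_t=e_{t-1}+r_{t-1}$ by definition. For exact updates, $\xi_t$ is constant. Indeed, collecting logarithms turns the objective in (1) into $(L+\beta)\,\mathrm{KL}[\pi\mid\nu]$ plus a constant, where

$$
\nu\propto\big(\pi_{\mathrm{ref}}^{\beta}\,\pi_{t-1}^{L}\,e^{dR[\pi_{t-1}]}\big)^{1/(L+\beta)}. \tag{4}
$$

Hence $\pi_t=\nu$, and taking logarithms gives the claim.

Next we average over $t$. For $\gamma>0$, set

$$
q=\frac{L+\gamma}{L},\qquad c=\frac{\gamma}{q^T-1},\qquad p_t=\frac{c\,q^{t-1}}{L}.
$$

The weights $p_1,\dots,p_T$ sum to one, and pointwise

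$$
\sum_{t=1}^Tp_t\big[(L+\gamma)h_t-Lh_{t-1}\big]
=c\sum_{t=1}^T\big(q^th_t-q^{t-1}h_{t-1}\big)
=\gamma\log\frac{\pi_T}{\pi_{\mathrm{ref}}}+c\log\frac{\pi_T}{\pi_0}, \tag{5}
$$

because $cq^T=\gamma+c$. For $\gamma=\beta$, the left-hand side is $\sum_tp_tg_t$. The right-hand side is then the implicit reward of one step from $\pi_0$ to $\pi_T$, with $c$ in place of $L$. This $c$ is the constant in the convergence bound.

### 3.1 Comparison with the Standard Approach

Lu et al. (2018) and Takakura et al. (2026) first turn the optimality condition into a three-point inequality. They combine it with convexity and smoothness to relate $\mathrm{KL}[\pi_*\mid\pi_t]$ to $\mathrm{KL}[\pi_*\mid\pi_{t-1}]$, and then solve this recursion. For inexact updates, Takakura et al. also construct a perturbed proximal problem so that the three-point inequality applies again.

We substitute (3) directly into the assumption on $R$. This removes the three-point lemma and the perturbed problem. The recursion is replaced by identity (5), which involves neither $R$ nor $\pi_*$ and serves both theorems.

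The geometric weights and the monotonicity of the loss are common to both approaches. Moreover, expanding the log-ratios of Lemma 4.2 into divergences would recover the classical one-step inequality. Our simplification is that the unexpanded form is immediate and can be summed as it stands. It relies on the KL structure of (1), whereas the three-point method also covers other regularizers and additional constraints.

## 4 Convergence Analysis

We work under Assumption 5.1 of Takakura et al. (2026).

**Assumption 4.1.** There is $L>0$ such that, for all $\pi,\pi'\in\mathcal P$,

$$
-L\,\mathrm{KL}[\pi'\mid\pi]\;\le\;R[\pi']-R[\pi]-\langle dR[\pi],\pi'-\pi\rangle\;\le\;0.
$$

The assumption enters only through the following bound.

**Lemma 4.2.** *For exact or inexact updates, every $t\ge1$ and every policy $\pi\ll\pi_t$ satisfy*

$$
\mathcal L[\pi_t]\le-R[\pi]+\langle g_t,\pi\rangle+\langle\xi_t,\pi_t-\pi\rangle. \tag{6}
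$$

The proof is in Appendix B.1.

### 4.1 Guarantee for Exact Updates

**Theorem 4.3** (Takakura et al., 2026, Theorem 5.2). *Under Assumption 4.1, the iterates (1) satisfy, for every $T\ge1$,*

$$
\mathcal L[\pi_T]-\mathcal L[\pi_*]\le\frac{\beta\,\mathrm{KL}[\pi_*\mid\pi_0]}{((L+\beta)/L)^T-1}.
$$

The proof is in Appendix B.2. It also covers the limiting case $\beta=0$: taking $\pi_{\mathrm{ref}}=\pi_0$, $p_t=1/T$ and $c=L/T$ gives the bound $L\,\mathrm{KL}[\pi_*\mid\pi_0]/T$.

### 4.2 Guarantees for Inexact Updates

When errors are present, we apply (5) to half of the regularizer and use the other half to absorb them.

**Theorem 4.4** (Takakura et al., 2026, Theorem 5.3). *Under Assumption 4.1, suppose that $\mathbb E\|e_t\|_{\mathrm{sp}}^2\le\varepsilon$ and $\mathbb E\|r_t\|_{\mathrm{sp}}^2\le\delta$ for $0\le t<T$. Draw $\hat t\in\{1,\dots,T\}$ independently of the run, with $\mathbb P(\hat t=t)\propto((L+\beta/2)/L)^t$. Then*

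$$
\mathbb E\big[\mathcal L[\pi_{\hat t}]-\mathcal L[\pi_*]\big]\le\frac{(\beta/2)\,\mathrm{KL}[\pi_*\mid\pi_0]}{((L+\beta/2)/L)^T-1}+\frac{2(\varepsilon+\delta)}{\beta}.
$$

The proof is in Appendix B.3. The errors may be biased and dependent. Moment bounds conditional on $\pi_t$, as in the original statement, imply the ones assumed here.

The same estimates also control the policy that the algorithm returns.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4,*

$$
\mathbb E\big[\mathcal L[\pi_T]-\mathcal L[\pi_*]\big]\le\frac{(\beta/2)\,\mathrm{KL}[\pi_*\mid\pi_0]}{((L+\beta/2)/L)^T-1}+\frac{4(\varepsilon+\delta)}{\beta}.
$$

The proof is in Appendix B.4.

## 5 Conclusion

We proved both convergence theorems for non-linear GRPO by averaging the update equation before comparing with the optimum. The argument identifies the constant in the exact bound as the proximal weight of a single step equivalent to the whole run. It also gives a last-iterate guarantee for inexact updates.

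## Appendix A: Finiteness of the Integrals

This appendix can be skipped when $\mathcal Y$ is finite and the policies have full support.

A first-order variation is integrable against every policy, so it is bounded. Otherwise, we could put mass $2^{-k}$ at a point where its absolute value exceeds $2^k$, for each $k\ge1$.

Since $\mathcal L[\pi_*]\le\mathcal L[\pi_{\mathrm{ref}}]<\infty$, both $\mathrm{KL}[\pi_*\mid\pi_{\mathrm{ref}}]$ and $\mathrm{KL}[\pi_*\mid\pi_0]$ are finite. Thus $\pi_*$ is concentrated on $S=\{\pi_0\pi_{\mathrm{ref}}>0\}$, and $h_0=\log(\pi_*/\pi_{\mathrm{ref}})-\log(\pi_*/\pi_0)$ is $\pi_*$-integrable. All pointwise identities are read on $S$.

By induction, for $t\ge1$ the density $\pi_t$ is positive exactly on $S$, and $g_t$ is bounded there. For exact updates this follows from (4), whose normalizer is positive and, by the weighted AM–GM inequality, finite. For inexact updates it holds almost surely, because the residual has finite span.

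By (3), each $h_s$ is therefore a positive multiple of $h_0$ plus a bounded function. Hence all the $h_s$ are integrable under a given policy as soon as one of them is. This applies to $\pi_*$. It also applies to $\pi_t$ for $t\ge1$: the two log-ratios in (3) have $\pi_t$-integrable negative parts and a bounded weighted sum, so both are $\pi_t$-integrable.

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.2

Apply Assumption 4.1 at $\pi_{t-1}$, using the upper bound for $\pi$ and the lower bound for $\pi_t$. Since $dR[\pi_{t-1}]=g_t-\xi_t$, subtracting gives

$$
R[\pi]-R[\pi_t]\le\langle g_t-\xi_t,\pi-\pi_t\rangle+L\,\mathrm{KL}[\pi_t\mid\pi_{t-1}].
$$

By (3), $\langle g_t,\pi_t\rangle=\beta\,\mathrm{KL}[\pi_t\mid\pi_{\mathrm{ref}}]+L\,\mathrm{KL}[\pi_t\mid\pi_{t-1}]$. Substituting this yields (6). ∎

### B.2 Proof of Theorem 4.3

The last term of (6) vanishes because $\xi_t$ is constant. For $t\ge2$, (2) gives $\langle g_t,\pi_{t-1}\rangle\le\beta\,\mathrm{KL}[\pi_{t-1}\mid\pi_{\mathrm{ref}}]$, so (6) at $\pi=\pi_{t-1}$ shows that $\mathcal L[\pi_t]\le\mathcal L[\pi_{t-1}]$.

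Now average (6) at $\pi=\pi_*$, and apply (5) with $\gamma=\beta$ followed by (2):

$$
\mathcal L[\pi_T]\le\sum_{t=1}^Tp_t\,\mathcal L[\pi_t]
\le-R[\pi_*]+\Big\langle\beta\log\frac{\pi_T}{\pi_{\mathrm{ref}}}+c\log\frac{\pi_T}{\pi_0},\,\pi_*\Big\rangle
\le\mathcal L[\pi_*]+c\,\mathrm{KL}[\pi_*\mid\pi_0].
$$

This is the claimed bound. ∎

### B.3 Proof of Theorem 4.4

Take $\gamma=\beta/2$, so that $p_t=\mathbb P(\hat t=t)$ and

$$
g_t=\big[(L+\gamma)h_t-Lh_{t-1}\big]+\gamma h_t.
$$

Write $K=\mathrm{KL}[\pi_*\mid\pi_{\mathrm{ref}}]$ and $d_t=\|\pi_t-\pi_*\|_1$, and average (6) at $\pi=\pi_*$ with the weights $p_t$. By (5) and (2), the bracket contributes at most $\gamma K+c\,\mathrm{KL}[\pi_*\mid\pi_0]$. By (2) with Pinsker's inequality, the remaining terms satisfy

$$
\gamma\langle h_t,\pi_*\rangle+\langle\xi_t,\pi_t-\pi_*\rangle
\le\gamma K-\frac{\beta}{4}d_t^2+\|\xi_t\|_{\mathrm{sp}}\,d_t
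\le\gamma K+\frac{\|\xi_t\|_{\mathrm{sp}}^2}{\beta}.
$$

Since $-R[\pi_*]+2\gamma K=\mathcal L[\pi_*]$, we obtain, almost surely,

$$
\sum_{t=1}^Tp_t\,\mathcal L[\pi_t]-\mathcal L[\pi_*]\le c\,\mathrm{KL}[\pi_*\mid\pi_0]+\frac1\beta\sum_{t=1}^Tp_t\|\xi_t\|_{\mathrm{sp}}^2. \tag{7}
$$

Take expectations and use $\mathbb E\|\xi_t\|_{\mathrm{sp}}^2=\mathbb E\|e_{t-1}+r_{t-1}\|_{\mathrm{sp}}^2\le2(\varepsilon+\delta)$. ∎

### B.4 Proof of Corollary 4.5

For $t\ge2$, apply (6) at $\pi=\pi_{t-1}$, and bound both log-ratios in $g_t$ by (2) with Pinsker's inequality. With $a_t=\|\pi_t-\pi_{t-1}\|_1$, this gives

$$
\mathcal L[\pi_t]-\mathcal L[\pi_{t-1}]\le-\frac{L+\beta}{2}a_t^2+\|\xi_t\|_{\mathrm{sp}}\,a_t\le\frac{\|\xi_t\|_{\mathrm{sp}}^2}{2L}.
$$

The weights of Appendix B.3 satisfy $p_1+\dots+p_{t-1}\le p_t/(q-1)=2Lp_t/\beta$. Therefore

$$
\mathcal L[\pi_T]-\sum_{t=1}^Tp_t\,\mathcal L[\pi_t]
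=\sum_{t=2}^T(p_1+\dots+p_{t-1})\big(\mathcal L[\pi_t]-\mathcal L[\pi_{t-1}]\big)
\le\frac1\beta\sum_{t=2}^Tp_t\|\xi_t\|_{\mathrm{sp}}^2.
$$

Add this to (7) and take expectations. ∎
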